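# Particle filters with blind crossover. Posterior independence is necessary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cuillery and Le Gland form new multitarget particles by taking different targets from different parents. They avoid any assumption of posterior independence by means of a weight that cancels the effect of the shuffle. This work asks whether a shuffle whose effect is *not* cancelled can be useful without that assumption.

The answer is negative for every *blind* crossover, i.e. for every probability distribution on the $N^T$ shuffles of $N$ particles and $T$ targets that is chosen before the particles and the new observation are seen. The setting is one filtering step with Gaussian noise, from an arbitrary smooth and strongly log-concave posterior. Some blind crossover has vanishing excess mean square error per target if and only if the targets split into nearly independent groups, each carrying at most about $\log N$ nats of information. The bounds are uniform in $T$ and $N$, and neither locality nor weak interaction is assumed.

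For Gaussian targets coupled along a graph of bounded degree, a number of particles independent of $T$ is enough exactly when the graphs are hyperfinite. On expanders, crossover does not even lower the exponent in the number of particles.

**Keywords:** particle filtering, crossover, multitarget tracking, posterior independence, optimal design, curse of dimensionality

## 1 Introduction

A single step of a multitarget Bayesian filter is enough to pose the problem. There are $T$ targets with scalar states. Given the past observations, the previous state $X=X_{k-1}\in\mathbb R^T$ has distribution $\mu$. The targets then move and are observed separately,
$$X_k=X+W_k,\qquad Y=X_k+V_k,$$
where the noises are independent centered Gaussian vectors with covariance matrices $(1-r)\,\mathrm{Id}$ and $r\,\mathrm{Id}$, for some $0<r\le1$. All the dependence between targets lies in $\mu$, where earlier observations have left it.

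Thus $Y=X+G$, where $G$ has the standard Gaussian distribution $\gamma$, with density $\varphi$. Let $p$ be the density of $Y$ and let $m(Y)=\mathbb E[X\mid Y]$. The MMSE estimate of $X_k$ is $r\,m(Y)+(1-r)\,Y$.

The particle filter receives an i.i.d. sample $\xi=(\xi^1,\dots,\xi^N)$ from $\mu$, independent of $(X,Y)$. As in Cuillery and Le Gland [6, Definition 5.1], a multi-index $c\in\{1,\dots,N\}^T$ defines the shuffled particle $\xi^{(c)}=(\xi_1^{c_1},\dots,\xi_T^{c_T})$.

Call *blind crossover* any probability vector $\pi=(\pi^c)$ on the multi-indices. It may be designed with full knowledge of $\mu$, but it may not depend on $\xi$ or on $Y$. With $Q_k$ the transition kernel and $g_k$ the likelihood function, it produces the approximate filter
$$\widehat\mu_k(dx')\propto g_k(x')\sum_c\pi^c\,Q_k(\xi^{(c)},dx').\tag{1}$$
In this mixture the shuffle $c$ is selected with probability
$$\rho^c=\frac{\pi^c\,\varphi(Y-\xi^{(c)})}{\widehat p_\xi(Y)},\qquad\text{where}\qquad \widehat p_\xi(y)=\sum_c\pi^c\,\varphi(y-\xi^{(c)}).$$
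The mean of (1) is $r\,\widehat m+(1-r)\,Y$, where $\widehat m=\sum_c\rho^c\,\xi^{(c)}$. Its mean square error per target exceeds the optimal one by $r^2e(\pi)$, where
$$e(\pi)=\frac1T\,\mathbb E\,|\widehat m-m(Y)|^2 .$$
Let $e_N=\inf_\pi e(\pi)$ be the error of the optimal design. The class of designs contains the following ones.

- *No crossover*: $\pi$ is uniform on the constant multi-indices. Because of the ratio of transition densities in their weights, all the filters of [6] are importance sampling approximations of this version of (1), whatever their design parameters.
- *A fixed partition*: the targets are divided into groups, and each group draws its parent uniformly and independently. This is the posterior independence approximation used by Yi et al. [21] and Úbeda-Medina et al. [20], and the basis of the block particle filter of Rebeschini and van Handel [17].
- *Random partitions*: examples are the uniform and multipoint crossovers of evolutionary algorithms, and mosaics in which $c_1,\dots,c_T$ is a Markov chain, as in Li and Stephens [13].

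The question is whether a well-chosen $\pi$ can be accurate with few particles when $\mu$ is far from every product over small groups. Counting does not exclude this: there are $N^T$ shuffles, and the observation itself chooses among them.

The objective of this work is to show that it cannot. A number $\tau_N$, defined in Section 2, measures the dependence per target that remains between groups when no group may carry more than $1+\log N$ nats. Theorem 5.2 states that
$$\tau_N\le C\,e_N^{1/96}\qquad\text{and}\qquad e_N\le C\,\tau_N^{1/3}+C\,(\log N)^{-1/24},$$
and that the second bound is achieved by a fixed partition. The same $\tau_N$ appears on both sides, so no constant factor is lost in $\log N$.

The closest earlier results go in one direction each. Lower bounds on the number of particles are due to Bengtsson et al. [2], Snyder et al. [18] and, in sharp form, Chatterjee and Diaconis [5]. They concern particles that are not shuffled. Upper bounds are known under exact independence, see Kuntz et al. [11], and for block filters under weak local interaction, see [17]. Variants and the choice of the partition are studied in [3, 14, 15]. No converse that covers arbitrary shuffling distributions seems to be available.

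The exponents above are not claimed to be optimal. Multimodal posteriors are not covered, nor are uncorrected crossovers that inspect the particles or the new observation.

Section 2 compares dependence between groups with a cut in a weighted graph, and Section 3 treats fixed partitions. The converse takes Sections 4 and 5, and has three steps:

- an accurate estimate forces the selected multi-index to be nearly independent of the population;
- the selected shuffle must then cut little dependence, while carrying nearly all the information in $Y$;
- a random partition that cuts little dependence has a refinement with small entropy, so this information can only come from the choice of one parent per group.

Section 6 considers linear Gaussian systems. One computation is deferred to Appendix A.

## 2 Basics on dependence between groups of targets

Throughout, $N\ge2$ and $\mu(dx)\propto e^{-U(x)}dx$, where $U$ is of class $C^2$ and
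$$\kappa^{-1}\,\mathrm{Id}\le\nabla^2U\le\kappa\,\mathrm{Id}\tag{2}$$
for some $\kappa\ge1$, which can be arbitrarily large. The letter $C$ denotes positive constants that depend on $\kappa$ only. Differential entropy, Shannon entropy and relative entropy are written $h$, $H$ and $\mathrm{KL}$. The Frobenius norm is written $\|\cdot\|$.

Say that a density $e^{-u}$ is *$a$-concentrated* if $\nabla^2u\ge\mathrm{Id}/a$. This property passes to marginals, to conditional distributions given some coordinates, and to products. Convolution with $\gamma$ changes $a$ into $1+a$, see Brascamp and Lieb [4]. An $a$-concentrated distribution $\nu$ satisfies the Poincaré inequality $\mathrm{var}_\nu f\le a\int|\nabla f|^2d\nu$. It also satisfies the Talagrand and logarithmic Sobolev inequalities
$$W_2^2(\nu',\nu)\le2a\,\mathrm{KL}(\nu'\mid\nu)\le a^2\int\Big|\nabla\log\frac{d\nu'}{d\nu}\Big|^2d\nu',\tag{3}$$
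where $W_2$ is the quadratic Wasserstein distance, see [1]. Differentiation under the integral gives
$$\nabla\log p(y)=m(y)-y,\qquad\nabla m(y)=\mathrm{cov}(X\mid Y=y).$$

For a group $B$ of targets, let
$$I_B=I(X_B;Y_B)=h(Y_B)-h(G_B),\qquad m^B=\mathbb E[X_B\mid Y_B],$$
and let $I=I(X;Y)$. For a partition $\mathcal P$ of the targets, let $p_{\mathcal P}$ be the product of the marginals of $p$ on the groups, and let
$$D(\mathcal P)=\mathrm{KL}(p\mid p_{\mathcal P})=\sum_{B\in\mathcal P}I_B-I.$$
This vanishes exactly when the groups are independent under $\mu$.

**Definition 2.1** The number $\tau_N$ is the minimum of $D(\mathcal P)/T$ over the partitions in which every group with at least two targets satisfies $I_B\le1+\log N$.

**Lemma 2.2** *Let $i_0=\frac12\log(1+1/\kappa)$ and $i_1=\frac12\log(1+\kappa)$. If $t\notin B$, then $i_0\le I_{B\cup\{t\}}-I_B\le i_1$.*

*Proof.* The difference equals $h(Y_t\mid Y_B)-h(G_t)$. The upper bound follows from $\mathrm{var}\,X_t\le\kappa$.

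For the lower bound, condition further on all the $X_s$ with $s\ne t$. By (2), the conditional distribution of $X_t$ has Fisher information at most $\kappa$. Its entropy power is therefore at least $1/\kappa$, and that of $X_t+G_t$ is at least $1+1/\kappa$, by the two inequalities of Stam [19]. □

Now attach to each pair of distinct targets the weight
$$w_{st}=\mathbb E\big[\mathrm{cov}(X_s,X_t\mid Y)^2\big].$$
Let $\mathrm{cut}(\mathcal P)$ be the total weight of the unordered pairs separated by $\mathcal P$. The distribution of $X$ given $Y$ is $1$-concentrated, hence $\sum_{s\ne t}w_{st}\le1$.

To *detach* a target means to move it to a group of its own. This lowers the information of its former group by at least $i_0$. It raises $D$ by at most $i_1$, and the cut by at most $1$.

**Lemma 2.3** *For every partition $\mathcal P$,*
$$\frac{2}{1+\kappa}\,D(\mathcal P)\le\sum_{B\in\mathcal P}\mathbb E\,|m_B(Y)-m^B|^2\le2(1+\kappa)\,\mathrm{cut}(\mathcal P),\tag{4}$$
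$$\frac{\mathrm{cut}(\mathcal P)}T\le C\Big(\frac{D(\mathcal P)}T\Big)^{1/3}.\tag{5}$$

*Proof.* The middle term of (4) equals $\int|\nabla\log(p/p_{\mathcal P})|^2p$, and $p_{\mathcal P}$ is $(1+\kappa)$-concentrated. So the first inequality follows from (3).

The same term equals $\sum_B\sum_{t\in B}\mathbb E\,\mathrm{var}(m_t(Y)\mid Y_B)$. The Poincaré inequality for $Y$ given $Y_B$ bounds each summand by $(1+\kappa)\sum_{s\notin B}w_{st}$. This proves (4), by an argument close to that of Lacker et al. [12]. Inequality (5) is proved in Appendix A. □

Thus $D(\mathcal P)/T$ is small if and only if the squared posterior covariances between different groups are negligible, per target.

## 3 Particle filter with a fixed partition

Let $\pi$ be uniform on the multi-indices that are constant on each group of $\mathcal P$. On each group $B$, the estimate is then the self-normalized importance sampling estimate
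$$\widehat m_B=\frac{\sum_i\varphi(Y_B-\xi_B^i)\,\xi_B^i}{\sum_i\varphi(Y_B-\xi_B^i)},$$
and the total cost is of order $NT$. Write $R=\log N$. The next lemma uses the truncation argument of Chatterjee and Diaconis [5].

**Lemma 3.1** *It always holds that $\mathbb E|\widehat m_B-m^B|^2\le C|B|$. If $I_B\le R-R^{2/3}$, then*
$$\mathbb E\,|\widehat m_B-m^B|^2\le C\,|B|\,R^{-1/24}.$$

*Proof.* Let $n=|B|$. The weights decrease with $|Y_B-\xi_B^i|$, hence
$$|\widehat m_B-Y_B|^2\le\frac1N\sum_i|Y_B-\xi_B^i|^2.$$
Each coordinate of $Y-\xi^i$ is centered and log-concave, with variance at most $1+2\kappa$. Also $Y_B-m^B=\mathbb E[G_B\mid Y_B]$. Therefore
$$\mathbb E\,|\widehat m_B-m^B|^4\le Cn^2,\tag{6}$$
which gives the first statement.

Let $p_B$ be the density of $Y_B$, and let $\ell(x,y)=\varphi(y-x)/p_B(y)$. The variable $\log\ell(X_B,Y_B)$ has mean $I_B$. Its variance is at most $Cn$, by the Poincaré inequality and the bound $\mathbb E|\nabla\log p_B(Y_B)|^2\le n$. Set $\log a=R-\frac12R^{2/3}$. Since $n\le R/i_0$, the Chebyshev inequality gives
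$$\theta=\mathbb P[\ell(X_B,Y_B)>a]\le CR^{-1/3}.$$

For a vector-valued function $f$, split $f$ according to whether $\ell\le a$. Bound the first part through its conditional variance given $Y_B$, and the second by the Cauchy–Schwarz inequality. This gives
$$\mathbb E\Big|\frac1N\sum_i(\ell f)(\xi_B^i,Y_B)-\mathbb E[f(X_B,Y_B)\mid Y_B]\Big|\le\varepsilon\,\big(\mathbb E|f(X_B,Y_B)|^2\big)^{1/2},$$
where $\varepsilon=\sqrt{a/N}+2\sqrt\theta\le CR^{-1/6}$. By the first statement, one may assume $\varepsilon\le1$.

Take $f=1$, and then $f=x-m^B$, whose second moment is at most $n$. Outside an event of probability $2\varepsilon+\sqrt\varepsilon$, the first average is at least $\frac12$ and the second has norm at most $\sqrt{n\varepsilon}$. Then $|\widehat m_B-m^B|^2\le4n\varepsilon$. By (6), the exceptional event contributes at most $Cn\,\varepsilon^{1/4}$. □

**Proposition 3.2** *Some fixed partition has error $e(\pi)\le C\,\tau_N^{1/3}+C\,(\log N)^{-1/24}$.*

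*Proof.* By orthogonality and (4), every partition satisfies
$$T\,e(\pi)\le2(1+\kappa)\,\mathrm{cut}(\mathcal P)+\sum_{B\in\mathcal P}\mathbb E\,|\widehat m_B-m^B|^2.\tag{7}$$
In particular $e(\pi)\le C$, so one may assume that $R-R^{2/3}\ge\max(i_1,R/2)$.

Start from a partition that achieves $\tau_N$. By (5), its cut is at most $C\tau_N^{1/3}T$. At most $2i_1T/R$ of its groups have $I_B>R-R^{2/3}$. Detaching at most $CR^{2/3}$ targets from each of them brings every group below this level, and adds at most $CTR^{-1/3}$ to the cut. Now apply (7) and Lemma 3.1. □

## 4 Particle filter with an arbitrary blind crossover

In this section $\pi$ is arbitrary, and $e=e(\pi)$ is assumed to be at most $1$. The letter $c$ now denotes the *selected* multi-index, drawn from $(\rho^c)$ given $(\xi,Y)$. Let
$$Z=Y-\xi^{(c)},\qquad\rho_t^i=\mathbb P[c_t=i\mid\xi,Y],\qquad e_t=\mathbb E\,(\widehat m_t-m_t(Y))^2.$$
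The first observation is that an accurate estimate of a target cannot rest on a few of its proxies.

**Lemma 4.1** *For every target $t$,*
$$\mathbb E\sum_i(\rho_t^i)^2\le C\sqrt{e_t\,(1+\mathbb EZ_t^2)}.$$

*Proof.* The weights have the form $\rho_t^i\propto\alpha_i\,\varphi(Y_t-\xi_t^i)$, where the $\alpha_i$ do not depend on $\xi_t^1,\dots,\xi_t^N$.

Fix $i$ with $\alpha_i>0$. Condition on $Y$ and on all the coordinates of $\xi$ except $\xi_t^i$. The variable $z=Y_t-\xi_t^i$ then has a density $e^{-u(z)}$ with $\kappa^{-1}\le u''\le\kappa$. Regard $\rho=\rho_t^i$ and
$$s=\widehat m_t-m_t(Y)=\sum_j\rho_t^j\,(\xi_t^j-m_t(Y))$$
as functions of $z$. Then $\rho'=-z\rho(1-\rho)$, and
$$v(z)=s/\rho=A_0-z+A_1e^{z^2/2},$$
where $A_0$ and $A_1$ do not depend on $z$. Whatever their values,
$$a\,v''-v'=1,\qquad\text{where}\qquad a(z)=\frac z{1+z^2}.$$

Multiply by $\omega=\rho^2e^{-u}$ and integrate by parts. There are no boundary terms, because $\rho v$ and $\rho v'$ grow at most polynomially. With $b=\omega'/\omega=-2z(1-\rho)-u'$, this gives
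$$\int\rho^2e^{-u}\,dz=\int s\,\rho\,\big[a''+2a'b+a\,(b^2+b')+b\big]\,e^{-u}\,dz.$$
Write $\langle z\rangle=\sqrt{1+z^2}$. The functions $a'$ and $a''$ are bounded, and
$$|a|\le1/\langle z\rangle,\qquad|b|\le2|z|+|u'|,\qquad|b'|\le2+z^2+\kappa.$$
So the bracket is at most $C(\langle z\rangle+u'^2/\langle z\rangle)$ in absolute value. Restore the index $i$, sum over it and use the Cauchy–Schwarz inequality. Since $\sum_i\rho_t^i=1$ and $\mathbb E\sum_i\rho_t^iz_i^2=\mathbb EZ_t^2$,
$$\mathbb E\sum_i(\rho_t^i)^2\le C\sqrt{e_t\,(1+\mathbb EZ_t^2+M_4)},$$
where
$$M_2=\mathbb E\sum_i\rho_t^i\,u_i'^2,\qquad M_4=\mathbb E\sum_i\rho_t^i\,\frac{u_i'^4}{\langle z_i\rangle^2}.$$

Both moments are finite by (2). Apply the identity $\int fu'e^{-u}=\int f'e^{-u}$ to $f=\rho u'$ and to $f=\rho u'^3/\langle z\rangle^2$. Since $|\rho'|\le\rho|z|$, this gives
$$M_2\le\kappa+\sqrt{M_2\,\mathbb EZ_t^2},\qquad M_4\le3\kappa M_2+3\sqrt{M_2M_4}.$$
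Hence $M_2\le2\kappa+\mathbb EZ_t^2$ and $M_4\le CM_2$. □

It follows that selection leaves almost no trace on the population. In the next statement, $|\xi-\xi'|^2$ is a sum over all $NT$ coordinates, yet the bound does not depend on $N$.

**Proposition 4.2** *On an extension of the probability space, there is a pair $(\xi',Z')$ with distribution $\mu^{\otimes N}\otimes\gamma$, independent of $c$, such that*
$$\mathbb E\,|\xi-\xi'|^2+\mathbb E\,|Z-Z'|^2\le C\,e^{1/4}\,T.$$

*Proof.* Let $F(\xi,y)=\log\widehat p_\xi(y)-\log p(y)$. With respect to $\pi\otimes\mu^{\otimes N}\otimes\gamma$, the triple $(c,\xi,Z)$ has density
$$\exp\{-F(\xi,\xi^{(c)}+z)\}.\tag{8}$$
Moreover
$$\nabla_yF=\widehat m-m,\qquad\frac{\partial F}{\partial\xi_t^i}=\rho_t^i\,(y_t-\xi_t^i).$$

First apply (3) to the distribution of $Z$ given $(c,\xi)$, with $\nu=\gamma$. This provides a standard Gaussian vector $\widetilde Z$ with $\mathbb E|Z-\widetilde Z|^2\le eT$. In particular $\mathbb E|Z|^2\le4T$, and Lemma 4.1 yields
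$$\sum_t\mathbb E\,\rho_t^{c_t}=\sum_t\mathbb E\sum_i(\rho_t^i)^2\le C\,e^{1/2}\,T.$$
Since $\rho_t^{c_t}\le1$ and $\mathbb E\widetilde Z_t^4=3$,
$$\mathbb E\,|\nabla_\xi F|^2=\sum_t\mathbb E\big[\rho_t^{c_t}Z_t^2\big]\le2eT+2\Big(3T\sum_t\mathbb E\,\rho_t^{c_t}\Big)^{1/2}\le C\,e^{1/4}\,T.$$

For fixed $c$, the gradient in $(\xi,z)$ of the logarithm of (8) has squared norm at most $2|\nabla_\xi F|^2+3|\nabla_yF|^2$. The distribution $\mu^{\otimes N}\otimes\gamma$ is $\kappa$-concentrated for every $N$. Apply (3) again, now to the distribution of $(\xi,Z)$ given $c$, and take an optimal coupling for each value of $c$. □

Let $Y'=\xi'^{(c)}+Z'$. Let $\Pi$ be the random partition that puts two targets together when they have the same parent under $c$.

**Proposition 4.3** *With $\delta=Ce^{1/8}$,*
$$\mathbb E\,D(\Pi)\le\delta T\qquad\text{and}\qquad I(c;Y'\mid\xi')\ge I-\delta T.$$

*Proof.* The argument follows the Wasserstein continuity of entropy in Polyanskiy and Wu [16]. Let $\Delta=|Y-Y'|+|\xi-\xi'|$. By Proposition 4.2, $\mathbb E\Delta^2\le Ce^{1/4}T$, so that
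$$\sqrt{T\,\mathbb E\Delta^2}+\tfrac12\,\mathbb E\Delta^2\le\delta T.$$
Note also that
$$\log\varphi(v+d)-\log\varphi(v)\ge-\Delta|v|-\tfrac12\Delta^2\qquad\text{if }|d|\le\Delta.\tag{9}$$

The ratio $p(Y')/p(Y)$ is the average of $\varphi(Y'-x)/\varphi(Y-x)$ under the distribution of $X$ given $Y$. The Jensen inequality and (9) give
$$\log p(Y')\ge\log p(Y)-\Delta\,\mathbb E[\,|G|\mid Y]-\tfrac12\Delta^2,$$
hence $-\mathbb E\log p(Y')\le h(Y)+\delta T$. Given $c$, the vector $Y'$ has density $p_\Pi$. Therefore
$$h(Y)+\mathbb E\,D(\Pi)=h(Y'\mid c)\le-\mathbb E\log p(Y')\le h(Y)+\delta T.$$

Next, let $q_\xi$ be defined as $\widehat p_\xi$, with $\pi$ replaced by the distribution of $c$. Then $q_{\xi'}$ is the density of $Y'$ given $\xi'$. For every multi-index $b$, the vectors $Y-\xi^{(b)}$ and $Y'-\xi'^{(b)}$ are at distance at most $\Delta$. The same use of the Jensen inequality gives
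$$\log q_\xi(Y)\ge\log q_{\xi'}(Y')-\Delta\,\mathbb E[\,|Z'|\mid\xi',Y']-\tfrac12\Delta^2.$$
Since $Y$ is independent of $\xi$, it holds that $\mathbb E\log q_\xi(Y)\le-h(Y)$. Thus $h(Y'\mid\xi')\ge h(Y)-\delta T$. Subtracting $h(Z')=h(G)$ gives the second statement. □

**Remark 4.4** The accuracy of the normalizing constant, which is the design criterion in [6], can be used in place of $e$. Let $\widehat L\ge0$ be any estimator with conditional mean $\widehat p_\xi(Y)$ given $(\xi,Y)$, and suppose that
$$\mathbb E\log\big(p(Y)/\widehat L\big)\le\lambda T\qquad\text{with }\lambda\le1.$$
By the Jensen inequality, the relative entropy $-\mathbb EF(\xi,Y)$ of (8) is at most $\lambda T$. The chain rule and the first inequality in (3) then give Proposition 4.2 with the bound $2\kappa\lambda T$. So Proposition 4.3 holds with $\delta=C\sqrt\lambda$.

For the filters of [6], $c$ takes only $N$ values, hence $\log N\ge I-C\sqrt\lambda\,T$. This holds for all their design parameters, and even for independent targets.

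## 5 Optimal design

The partition $\Pi$ can have entropy of order $T\log N$, and its groups can be very large. Both happen for uniform crossover, where many unrelated targets share a parent by chance. The next lemma removes such coincidences. Its first half is a form of the random sampling lemma of Karger et al. [10].

**Lemma 5.1** *Let $\Pi$ be a random partition with $\mathbb E\,\mathrm{cut}(\Pi)\le\phi T$, where $\phi>0$. There is a refinement $\Pi^*$, which is a deterministic function of $\Pi$, such that*
$$\mathbb E\,\mathrm{cut}(\Pi^*)+H(\Pi^*)\le(\phi+3\phi^{1/4})\,T.$$

*Proof.* Independently of $\Pi$, let the pairs $\{s,t\}$ appear at independent exponential times with rates $w_{st}$. Let $\mathcal G_L$ be the graph at time $L$. Delete its edges that are separated by $\Pi$, and let $\Pi_L$ be the partition into connected components of what remains. It refines $\Pi$.

Given $\Pi$, the number of groups of $\Pi_L$ decreases by one at rate $\mathrm{cut}(\Pi_L)-\mathrm{cut}(\Pi)$. This rate is nonincreasing in $L$, and there are fewer than $T$ decreases in all. Hence
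$$\mathbb E\,\mathrm{cut}(\Pi_L)\le\phi T+T/L.$$

Given $\mathcal G_L$, the partition $\Pi_L$ is determined by one bit per edge, which tells whether $\Pi$ separates it. Let $q_{st}$ be the probability that it does. Such a bit has entropy at most $2\sqrt{q_{st}}$, and the edge is present with probability at most $Lw_{st}$. By the Cauchy–Schwarz inequality,
$$H(\Pi_L\mid\mathcal G_L)\le2L\sum_{\{s,t\}}w_{st}\sqrt{q_{st}}\le2L\sqrt\phi\;T.$$
Take $L=\phi^{-1/4}$. Fix a realization of $\mathcal G_L$ for which the sum of the expected cut and the entropy does not exceed its mean. □

**Theorem 5.2** *Under (2), for all $T\ge1$ and $N\ge2$,*
$$\tau_N\le C\,e_N^{1/96}\qquad\text{and}\qquad e_N\le C\,\tau_N^{1/3}+C\,(\log N)^{-1/24},$$
*and the second bound is achieved by a fixed partition.*

*Consequently, along any sequence $(T,\mu,N)$ with $\kappa$ bounded and $N\to\infty$, the following are equivalent:*

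1. *some blind crossover has error tending to zero;*
2. *some fixed partition has error tending to zero;*
3. *$\tau_N\to0$.*

*Proof.* The second bound is Proposition 3.2. For the first, take any $\pi$. Since $\tau_N\le i_1$, one may assume $e=e(\pi)\le1$.

Proposition 4.3, inequality (5) and the Jensen inequality give $\mathbb E\,\mathrm{cut}(\Pi)\le Ce^{1/24}T$. By Lemma 5.1 and (4), there is a refinement $\Pi^*$ with
$$\mathbb E\,D(\Pi^*)+H(\Pi^*)\le C\,e^{1/96}\,T.\tag{10}$$

Condition on $\Pi^*=\mathcal P$. The multi-index $c$ is then constant on each $B\in\mathcal P$, and is still independent of $(\xi',Z')$. Under this conditioning, subadditivity of entropy gives
$$I(c;Y'\mid\xi')\le\sum_{B\in\mathcal P}\big[h(Y_B'\mid\xi')-h(Z_B')\big].$$
Each bracket equals $I(c_B;Y_B'\mid\xi')$, so it is at most $\log N$. It is also at most $I_B$, because $Y_B'$ has the same distribution as $Y_B$. Removing the conditioning costs at most $H(\Pi^*)$. By Proposition 4.3,
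$$I-\delta T\le H(\Pi^*)+\mathbb E\sum_{B\in\Pi^*}\min(I_B,\log N).$$
Since $\sum_{B\in\Pi^*}I_B=I+D(\Pi^*)$, this reads
$$\mathbb E\sum_{B\in\Pi^*}(I_B-\log N)^+\le\mathbb E\,D(\Pi^*)+H(\Pi^*)+\delta T.$$
In view of (10), some value $\mathcal P$ of $\Pi^*$ satisfies
$$D(\mathcal P)+\sum_{B\in\mathcal P}(I_B-\log N)^+\le C\,e^{1/96}\,T.$$

From each group with $I_B>1+\log N$, detach targets until the group is admissible in Definition 2.1. By Lemma 2.2, at most $C(I_B-\log N)$ targets are needed, and each adds at most $i_1$ to $D$. Hence $\tau_N\le Ce^{1/96}$. Taking the infimum over $\pi$ ends the proof. □

**Remark 5.3** The lower bound on $e(\pi)$ holds for every $\pi$. It therefore also holds on average for a random $\pi$ independent of $(\xi,Y)$, such as a finite list of sampled shuffles.

## 6 Special case: linear Gaussian system

Let $\mu$ be Gaussian, with covariance matrix $K$ whose eigenvalues lie in $[\kappa^{-1},\kappa]$. Then $I_B=\frac12\log\det(\mathrm{Id}+K_B)$. For a matrix $M$, let $M_{\mathcal P}$ be obtained by setting to zero the entries that join different groups.

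**Lemma 6.1** *The quantities $D(\mathcal P)$, $\|K-K_{\mathcal P}\|^2$ and $\|K^{-1}-(K^{-1})_{\mathcal P}\|^2$ are within a factor $C$ of one another.*

*Proof.* It holds that $D(\mathcal P)=\frac12\sum_j(\lambda_j-1-\log\lambda_j)$, where the $\lambda_j$ are the eigenvalues of
$$(\mathrm{Id}+K_{\mathcal P})^{-1/2}\,(\mathrm{Id}+K)\,(\mathrm{Id}+K_{\mathcal P})^{-1/2}.$$
They lie in $[(1+\kappa)^{-1},1+\kappa]$. So $D(\mathcal P)$ is comparable to $\sum_j(\lambda_j-1)^2$, and hence to $\|K-K_{\mathcal P}\|^2$.

Let $S$ be the diagonal matrix that gives an independent random sign to each group. Then $\mathbb E\|SM-MS\|^2=2\|M-M_{\mathcal P}\|^2$ for every $M$. The second comparison follows from the identity
$$SK^{-1}-K^{-1}S=-K^{-1}(SK-KS)K^{-1}.\qquad\square$$

Suppose now that the targets were initially independent standard Gaussian variables, and that the differences $X_s-X_t$ have been measured along the edges of a graph, with noise variance $1/\beta$. Then $K^{-1}=\mathrm{Id}+\beta\Lambda$, where $\Lambda$ is the Laplacian of the graph.

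A family of graphs is *hyperfinite*, see Elek [8], if for every $\varepsilon>0$ there is an $n$ such that each graph can be broken into components of at most $n$ vertices by deleting at most $\varepsilon T$ edges. It is a family of *expanders* if, for some $\eta>0$, every set $B$ of at most $T/2$ vertices has at least $\eta|B|$ outgoing edges.

**Proposition 6.2** *Fix $\beta>0$ and a bound on the degrees. Constants may now depend on both.*

1. *The error $e_N$ tends to zero as $N\to\infty$, uniformly over a family of graphs, if and only if the family is hyperfinite.*
2. *Along a sequence of expanders with $T\to\infty$, the convergence $e_N\to0$ requires $\liminf(\log N)/I\ge1$. If $\liminf(\log N)/I>1$, then the error tends to zero with no crossover at all.*
3. *On every connected graph with $T\ge C\log N$, it holds that $e_N\ge C^{-1}(\log N)^{-96}$.*

*Proof.* By Lemma 6.1, $D(\mathcal P)$ is comparable to the number of edges between different groups. By Lemma 2.2, $I_B$ is comparable to $|B|$. The first statement then follows from Theorem 5.2.

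On expanders, a partition that separates $o(T)$ edges has only $o(T)$ targets in groups of size at most $T/2$. It therefore has one group $B$ with $T-o(T)$ targets, and $I_B\ge I-o(T)$. Thus $\tau_N\to0$ requires $1+\log N\ge I-o(T)$, while $I\ge i_0T$. The converse part is Lemma 3.1 with a single group.

Finally, an admissible partition has at least $T/(C\log N)$ groups. On a connected graph, the number of edges it separates is at least the number of groups minus one. So $\tau_N\ge1/(C\log N)$ once $T/\log N$ is large enough, and Theorem 5.2 applies. □

Rebeschini and van Handel [17] suggested that a rate slower than the Monte Carlo rate may be unavoidable in high dimension. The third statement proves this for blind crossover, even when the targets form a chain.

**Remark 6.3** Small correlations do not help. Let $K=\mathrm{Id}+A/(2\sqrt T)$, where $A$ is a symmetric Hadamard matrix. All the correlations are then of order $T^{-1/2}$. Yet
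$$\|K-K_{\mathcal P}\|^2=\frac1{4T}\Big(T^2-\sum_{B\in\mathcal P}|B|^2\Big),$$
which is $o(T)$ only if one group contains $T-o(T)$ targets. So the second statement of Proposition 6.2 holds for this model too.

## A Covariance computations

This appendix proves (5). Assign the groups of $\mathcal P$ independently and uniformly to two sides. Each separated pair is split with probability $\frac12$, so some union $A$ of groups satisfies
$$\mathrm{cut}(\{A,A^c\})\ge\tfrac12\,\mathrm{cut}(\mathcal P).$$
By subadditivity of entropy, $D(\{A,A^c\})\le D(\mathcal P)$. It is therefore enough to treat this partition into two parts.

Observe each $X_t$ in continuous time, through the process $\lambda X_t+B_t(\lambda)$, where the $B_t$ are independent Brownian motions. Stop at time $a$ for the targets in $A$, and at time $b$ for the others. Let $J(a,b)$ be the mutual information between $X$ and these observations. Let $\Gamma$ be the conditional covariance matrix of $X$, and set
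$$\Phi(a,b)=\mathbb E\sum_{s\in A,\;t\notin A}\Gamma_{st}^2 .$$
Then $\Phi(1,1)=\mathrm{cut}(\{A,A^c\})$.

When the observation time of each target $t$ advances at speed $\sigma_t\in[0,1]$, the Kushner–Stratonovich equation gives, as in Eldan [7],
$$d\Gamma=\sum_t\sqrt{\sigma_t}\;M^t\,d\widetilde B_t-\Gamma\,\mathrm{diag}(\sigma)\,\Gamma\,d\lambda.\tag{11}$$
Here the innovations $\widetilde B_t$ are independent Brownian motions. The matrix $M^t$ is the conditional expectation of $\bar X_t\,\bar X\bar X^*$, where $\bar X$ is $X$ minus its conditional mean.

The identity of Guo et al. [9] gives $\partial_aJ=\frac12\,\mathbb E\sum_{s\in A}\Gamma_{ss}$. By (11), $\partial_b\partial_aJ=-\frac12\Phi$. Hence
$$D(\{A,A^c\})=J(1,0)+J(0,1)-J(1,1)=\frac12\int_0^1\!\!\int_0^1\Phi(a,b)\,da\,db.\tag{12}$$

Every conditional distribution above is $\kappa$-concentrated, so $\Gamma\le\kappa\,\mathrm{Id}$. Under such a distribution, the Cauchy–Schwarz and Poincaré inequalities give
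$$\|M^t\|^2=\mathrm{cov}\big(X_t,\;\bar X^*M^t\bar X\big)\le\sqrt\kappa\;\sqrt{4\kappa^2\|M^t\|^2},$$
so that $\|M^t\|^2\le4\kappa^3$. Apply the Itô formula to (11). It shows that $\Phi$ increases at a rate of at most
$$\sum_t\mathbb E\,\|M^t\|^2+2\,\mathbb E\big[\,\|\Gamma\|\,\|\Gamma\,\mathrm{diag}(\sigma)\,\Gamma\|\,\big]\le6\kappa^3T.$$
Moving along the segment from $(a,b)$ to $(1,1)$ yields
$$\Phi(a,b)\ge\Phi(1,1)-6\kappa^3T\,\max(1-a,1-b).$$

Let $\phi=\Phi(1,1)/T$, which is at most $1$. Then $\Phi\ge\frac12\phi T$ on a square of side $\phi/(12\kappa^3)$, and (12) gives
$$D(\{A,A^c\})\ge\frac{\phi^3\,T}{576\,\kappa^6}.$$
This proves (5). □
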